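# Empirical likelihood for linear models with spatial errors: sharp limits on data-dependent numbering

Claude

*Autonomous unpublished manuscript*

**Abstract** The empirical likelihood ratio statistic for a linear model with spatial errors depends on how the $n$ spatial units are numbered. Let the spatial weights be $O(1/d_n)$, with $1\le d_n=o(n)$. Under four moments and the usual boundedness and nonsingularity conditions, the chi-squared limit is shown to hold for every numbering that carries $o(n/d_n)$ information about the innovations. Under a further nondegeneracy condition this is best possible: for every $\kappa>0$, a choice among $\exp(\kappa n/d_n)$ prespecified numberings can cause undercoverage. With twelve moments, the worst asymptotic coverage error for small $\kappa$ has exact order $\kappa^{1/2}$ for such a choice, and exact order $\kappa^{1/3}$ for information $\kappa n/d_n$. If $d_n\to\infty$ and a row-sum condition holds, renumbering can bring the statistic arbitrarily close to any value above a chi-squared floor. The limit for sorted data is found in a Gaussian example.

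*Short title:* Spatial empirical likelihood and the numbering of units

## 1. Introduction

Consider the spatial error model
$$
Y_n=X_n\beta+u_{(n)},\qquad u_{(n)}=\rho W_nu_{(n)}+\epsilon_{(n)}. \tag{1}
$$
Here $X_n=(x_1,\dots,x_n)^\tau$ is a non-random $n\times k$ matrix with $k$ fixed, $W_n=(w_{ij})$ is a non-random weight matrix, and $|\rho|<1$. The innovations $\epsilon_{(n)}=(\epsilon_1,\dots,\epsilon_n)^\tau$ are independent with mean $0$ and variance $\sigma^2$.

The score for $\rho$ is a quadratic form in the innovations, which Kelejian and Prucha (2001) wrote as a sum of martingale differences. Qin (2018) applied the empirical likelihood (EL) of Owen (1990) to these differences and obtained a $\chi^2_{k+2}$ limit. Jin and Lee (2019) developed generalized EL from the same decomposition. It also underlies the outer-product tests of Born and Breitung (2011) and Jin and Lee (2018).

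A martingale needs an order, and spatial units have no natural one. The Gaussian likelihood ratio is unchanged when the units are renumbered, but the EL ratio is not. Qin's theorem covers any numbering fixed in advance. In practice a file may be sorted by the response or by a related variable, and an analyst may try several numberings. To our knowledge, the limit theory in the papers above does not cover either situation.

In this article we determine how far the theorem extends to such numberings. Under Qin's assumptions it holds simultaneously for any $e^{o(n)}$ prespecified numberings. For row-standardized contiguity weights with boundedly many neighbours and continuous innovations, $o(n)$ cannot be replaced by $\kappa n$ for any $\kappa>0$. With about $d_n$ neighbours per unit the critical exponent falls to $n/d_n$, under the conditions of Section 2.

Measuring data dependence by mutual information is an idea from adaptive data analysis (Russo and Zou, 2016; Bassily et al., 2018). For a different order-dependent test, Pournaderi (2026) combines orderings drawn independently of the data. Our upper bounds need exponential estimates for the self-normalizing matrix, which we obtain from polynomial moments. The lower bounds use a numbering that creates a spurious correlation between the score for $\rho$ and another score.

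Section 2 states the main results, Section 3 treats sorted files, and Section 4 contains the proofs.

## 2. Main Results

Let $\theta=(\beta^\tau,\rho,\sigma^2)^\tau$ be the true parameter. Put $A_n=I_n-\rho W_n$, $G_n=W_nA_n^{-1}$ and $\tilde G_n=(G_n+G_n^\tau)/2=(\tilde g_{ij})$. Let $H_n=(h_{ij})$ be $\tilde G_n$ with its diagonal set to zero, and let $b_i$ be the $i$-th column of $X_n^\tau A_n$.

A *numbering* $\nu$ is a linear order $\prec_\nu$ on the units. Define
$$
s_i^\nu=\sum_{j\prec_\nu i}h_{ij}\epsilon_j,\qquad
\omega_i^\nu=\begin{pmatrix}b_i\epsilon_i\\ \tilde g_{ii}(\epsilon_i^2-\sigma^2)+2\epsilon_is_i^\nu\\ \epsilon_i^2-\sigma^2\end{pmatrix},
$$
$$
\ell_n^\nu=-2\log\sup\Big\{\prod_{i=1}^n np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\omega_i^\nu=0\Big\},
$$
with $\ell_n^\nu=\infty$ if the constraints cannot be met. This is Qin's statistic after $Y_n$, $X_n$ and $W_n$ have been rearranged in the order $\nu$. We write $\ell_n$ for the statistic in the original numbering. The sum $\sum_i\omega_i^\nu$ does not depend on $\nu$. Denote its covariance matrix by $\Sigma_n$.

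We use the following assumptions.

**A1.** The $\epsilon_i$ are i.i.d., with a law not depending on $n$, mean $0$, variance $\sigma^2>0$ and $E\epsilon_1^4<\infty$.

**A2.** The $x_i$ and the absolute row and column sums of $W_n$ and $A_n^{-1}$ are uniformly bounded. Moreover $\max_{i,j}|w_{ij}|\le C/d_n$, where $1\le d_n=o(n)$.

**A3.** Let $m_n=n/d_n$ and $D_n=\mathrm{diag}(\sqrt n I_k,\sqrt{m_n},\sqrt n)$. The smallest eigenvalue of $\Gamma_n=D_n^{-1}\Sigma_nD_n^{-1}$ is at least some $c_1\in(0,1]$.

**A4.** For some $c>0$, one of the following holds for all large $n$.

(i) For some fixed coordinate $a\le k$, $\sum_j|\sum_ih_{ij}b_{ia}|\ge cn$.

(ii) $d_n=1$, $\sum_{i,j}h_{ij}^2\ge cn$, and $|\epsilon_1|$ is not almost surely constant on $\{\epsilon_1\ne0\}$.

**Remark 1.** With $d_n=1$, A1–A3 follow from the assumptions of Qin (2018). Growing $d_n$ allows many neighbours, as in Lee (2004). For non-symmetric $W_n$ the Gaussian score for $\beta$ involves $X_n^\tau A_n^\tau$ rather than $X_n^\tau A_n$. Our proofs use only that the $b_i$ are bounded and non-random, so either choice is allowed.

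**Remark 2.** A4 is used only for the lower bounds, and it is mild. Let $W_n$ be row-standardized, that is, nonnegative with zero diagonal and unit row sums. Then
$$
\sum_{i,j}h_{ij}=\frac{n}{1-\rho}-\mathrm{tr}\,G_n\ge cn .
$$
For $\rho\ge0$ this follows from $G_n\ge W_n$ entrywise. For $\rho<0$, each eigenvalue $\lambda$ of $W_n$ contributes
$$
\mathrm{Re}\frac{1-\lambda}{(1-\rho)(1-\rho\lambda)}\ge\frac{(1+\rho)(1-\mathrm{Re}\,\lambda)}8,
$$
and the eigenvalues sum to zero.

Thus A4(i) holds if one coordinate of $b_i$ is a nonzero constant, for example with an intercept and unit column sums. If instead each unit has boundedly many neighbours, truncate $G_n=\sum_{j\ge0}\rho^jW_n^{j+1}$ at a fixed order. This shows that $O(n)$ entries of $H_n$ sum to at least $cn/2$, so $\sum h_{ij}^2\ge c'n$ by the Cauchy–Schwarz inequality. Hence A4(ii) holds for all such weights, all regressors and all continuous innovations.

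Now let $\hat\nu=(\hat\nu_n)$ be random numberings, depending on the data and on other variables in any way. Let $I(\hat\nu_n)$ be the mutual information, in nats, between $\hat\nu_n$ and $\epsilon_{(n)}$. For $\kappa>0$ we consider two classes.

- $\hat\nu\in\mathcal L(\kappa)$ if each $\hat\nu_n$ is chosen from a non-random list of at most $e^{\kappa m_n}$ numberings.
- $\hat\nu\in\mathcal I(\kappa)$ if $I(\hat\nu_n)\le\kappa m_n$ for each $n$.

Information is at most entropy, so $\mathcal L(\kappa)\subset\mathcal I(\kappa)$. Fix $\alpha\in(0,1)$ and let $z_\alpha$ be the $\alpha$-quantile of $\chi^2_{k+2}$. The coverage probability of the EL confidence region is
$$
p_n(\hat\nu)=P(\ell_n^{\hat\nu_n}\le z_\alpha).
$$

**Theorem 1.** *Suppose that A1–A3 hold.*

*(a) If $I(\hat\nu_n)=o(m_n)$, then $\ell_n^{\hat\nu_n}-\ell_n\to0$ in probability and $\ell_n^{\hat\nu_n}\stackrel{d}{\to}\chi^2_{k+2}$.*

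*(b) If $E\epsilon_1^{12}<\infty$, there is $C$ such that, for all $\kappa\in(0,1]$,*
$$
\limsup_n|p_n(\hat\nu)-\alpha|\le
\begin{cases}C\kappa^{1/2},&\hat\nu\in\mathcal L(\kappa),\\ C\kappa^{1/3},&\hat\nu\in\mathcal I(\kappa).\end{cases}
$$

Neither the threshold nor the two exponents can be improved.

**Theorem 2.** *Suppose that A1–A4 hold.*

*(a) For every $\kappa>0$ there is $\hat\nu\in\mathcal L(\kappa)$ with $\limsup_np_n(\hat\nu)<\alpha$.*

*(b) If $E\epsilon_1^{12}<\infty$, there is $c>0$ such that, for every $\kappa\in(0,1]$, some $\hat\nu\in\mathcal L(\kappa)$ and $\hat\nu'\in\mathcal I(\kappa)$ satisfy*
$$
\limsup_np_n(\hat\nu)\le\alpha-c\kappa^{1/2},\qquad \limsup_np_n(\hat\nu')\le\alpha-c\kappa^{1/3}.
$$

The numberings in Theorem 2 are functions of the residuals at $\theta$, so anyone testing that value of $\theta$ has access to them.

We next allow all $n!$ numberings. Let $\ell_n^\circ$ be the EL statistic with the equation for $\rho$ omitted. It does not depend on the numbering, and $\ell_n^\nu\ge\ell_n^\circ$ for every $\nu$. With many neighbours, this is asymptotically the only restriction on the value of the statistic.

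**Theorem 3.** *Suppose that A1–A3 hold and that $R_i=\sum_jh_{ij}$ satisfies $|R_i|\ge c>0$ for all $i$ and all large $n$.*

*(a) If $d_n\to\infty$, then $\ell_n^\circ\stackrel d\to\chi^2_{k+1}$ and, for every $M<\infty$,*
$$
\sup_{0\le x\le M}\ \min_\nu|\ell_n^\nu-\ell_n^\circ-x|\to0\quad\text{in probability}.
$$
*In particular, some data-dependent numbering has coverage tending to zero.*

*(b) If $d_n=d$ is constant, then $\limsup_nP(\max_\nu\ell_n^\nu\le z_\alpha)\le Cd^{-1/27}$. Here $C$ depends only on $\alpha$, $k$, the law of $\epsilon_1$ and the constants in the assumptions.*

**Remark 3.** For row-standardized weights and $\rho\ge0$ we have $R_i\ge1/2$. If the column sums are also one, then $R_i=(1-\rho)^{-1}+O(1/d_n)$ for every $\rho$. Applied to the regular graphs of Section 3, part (b) shows that asymptotic coverage can be arbitrarily small within Qin's own assumptions. We do not claim that the exponent $1/27$ is sharp.

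**Remark 4.** There is a simple remedy. A uniform random shuffle of the file, independent of everything else, has $I(\hat\nu_n)=0$ however the file was arranged before. Theorem 1 then applies.

## 3. Examples

The threshold can be crossed by ordinary sorting, with no search over numberings. We show this by an explicit limit in place of a simulation study.

Let $W_n$ be the adjacency matrix of a simple $d_n$-regular graph divided by $d_n$, with $d_n=o(n)$. Let $X_n$ be a column of ones, and let the true values be $\rho=0$ and $\sigma=1$. Suppose that the pairs $(\epsilon_i,t_i)$ are i.i.d. standard bivariate normal with correlation $r_n\in[0,1]$, and that $\hat\nu_n$ sorts the units by increasing $t_i$. The case $r_n=1$ is sorting by the response. Assumptions A1–A4 hold, with $\Gamma_n=\mathrm{diag}(1,2,2)$.

**Theorem 4.** *In this setting, put*
$$
a_n=r_n\Big(1-\frac{r_n^2}2\Big)\sqrt{\frac{d_n}{2\pi}},\qquad
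v_n=1+\frac{(d_n-1)r_n^2(1-2r_n^2/3)}{\pi\sqrt3}.
$$
*There are vectors $(Z_{1n},Z_{2n},Z_{3n})\stackrel d\to N(0,I_3)$ such that*
$$
\ell_n^{\hat\nu_n}=Z_{1n}^2+Z_{3n}^2+\frac{(Z_{2n}+a_nZ_{1n})^2}{v_n-a_n^2}+o_p(1).
$$
*Consequently $\ell_n^{\hat\nu_n}\stackrel d\to\chi^2_3$ if and only if $r_n^2d_n\to0$.*

The variables $t_i$ carry information $-\frac n2\log(1-r_n^2)$ about the innovations, and this is $o(m_n)$ exactly when $r_n^2d_n\to0$. So the bound in Theorem 1(a) is attained by sorting. Table 1 lists three cases, with $N_1,N_2,N_3$ independent standard normal variables.

**Table 1.** Limits of the EL statistic for sorted files

| Sorting variable | Neighbours | Limit |
|---|---|---|
| response | $d_n=8$ (queen rule on a torus) | approximately $1.64N_1^2+0.55N_2^2+N_3^2$ |
| response | $d_n\to\infty$ | $\frac{8}{8-3\sqrt3}N_1^2+N_3^2$ |
| weakly correlated, $r_n\to0$ | $r_n^2d_n\to\infty$ | $(4+2\sqrt3)N_1^2+N_3^2$ |

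The distortion in the first row is mild. In the other two rows a nominal $95\%$ region has limiting coverage of about $0.87$ and $0.65$. With enough neighbours, a weakly correlated sorting variable therefore does more harm than the response itself.

## 4. Proofs

Rescaling the innovations leaves $\ell_n^\nu$ unchanged, so we take $\sigma=1$. Write $d=d_n$ and $m=m_n$, and note that $m\to\infty$. The symbols $c,C$ denote positive constants that may change from line to line. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for $L^p$ norms. "With high probability" means with probability tending to one.

Let $e_a$ be the $a$-th coordinate vector and $e=e_{k+1}$. Put
$$
\psi_i^\nu=D_n^{-1}\omega_i^\nu=\zeta_i+2m^{-1/2}\epsilon_is_i^\nu e,\qquad
\zeta_i=n^{-1/2}\big(b_i^\tau\epsilon_i,\ d^{1/2}\tilde g_{ii}(\epsilon_i^2-1),\ \epsilon_i^2-1\big)^\tau,
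$$
$$
Z=\sum_i\psi_i^\nu,\qquad S^\nu=\sum_i\psi_i^\nu(\psi_i^\nu)^\tau,\qquad \Delta^\nu=S^\nu-\Gamma_n .
$$
By A2, the $b_i$ and the absolute row sums of $\tilde G_n$ are bounded, and $|\tilde g_{ij}|\le C/d$. For fixed $\nu$ the $\psi_i^\nu$ are martingale differences in the order $\nu$. Hence $ES^\nu=\Gamma_n$, and $\mathrm{tr}\,\Gamma_n\le C$.

We first state three known results.

**Lemma 1.** *(a) If $M$ is a square integrable martingale starting at zero, with total and predictable quadratic variations $[M]$ and $\langle M\rangle$, then for $x,y>0$,*
$$
P(|M_n|\ge x,\ [M]_n+\langle M\rangle_n\le y)\le2e^{-x^2/(2y)}.
$$

*(b) If events $F^\nu$, determined by $\epsilon_{(n)}$, each have probability at most $p<1$, then $P(F^{\hat\nu_n})\le\{I(\hat\nu_n)+1\}/\log(1/p)$.*

*(c) If a martingale difference array $\xi_{ni}$ satisfies $\max_i|\xi_{ni}|=o_p(1)$, $\sum_i\xi_{ni}^2=1+o_p(1)$ and $E\max_i\xi_{ni}^2=O(1)$, then $\sum_i\xi_{ni}\stackrel d\to N(0,1)$.*

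**Proof.** Part (a) is Theorem 2.1 of Bercu and Touati (2008). Part (b) is the data-processing bound of Bassily et al. (2018). Part (c) is due to McLeish (1974).

Call a family of events $F^\nu$, determined by $\epsilon_{(n)}$, *rare at rate $c$* if there are events $E_n$, determined by $\epsilon_{(n)}$ and not depending on $\nu$, such that
$$
P(E_n)\to1,\qquad \max_\nu P(E_n\cap F^\nu)=O(e^{-cm}).
$$
A union of boundedly many such families is again rare at rate $c$. For a rare family, the union bound and Lemma 1(b) give
$$
P\Big(\bigcup_{\nu\in\mathcal N_n}F^\nu\Big)\to0\quad\text{if }\mathcal N_n\text{ is non-random and }|\mathcal N_n|\le e^{\kappa m},\ \kappa<c, \tag{2}
$$
$$
\limsup_nP(F^{\hat\nu_n})\le c^{-1}\limsup_nI(\hat\nu_n)/m . \tag{3}
$$

The next lemma is Owen's (1990) expansion, in a form that needs no independence.

**Lemma 2.** *Let $\ell$ be the EL statistic of vectors $\psi_1,\dots,\psi_n$ of fixed dimension, with $Z=\sum\psi_i$ and $S=\sum\psi_i\psi_i^\tau$.*

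*(a) If $S_{aa}>0$, then $\ell\ge|Z_a|S_{aa}^{-1/2}-1/2$.*

*(b) If $Z=O_p(1)$ and $\max_i\|\psi_i\|=o_p(1)$, then $\ell=Z^\tau S^{-1}Z+o_p(1)$ on the event $\{\lambda_{\min}(S)\ge c\}$, for each $c>0$.*

**Proof.** Let $f(\lambda)=2\sum\log(1+\lambda^\tau\psi_i)$. Jensen's inequality gives $\ell\ge f(\lambda)$ wherever $f$ is defined. Equality holds at a stationary point, since $p_i=1/\{n(1+\lambda^\tau\psi_i)\}$ is then feasible.

For (a), take $\lambda=\mathrm{sgn}(Z_a)e_a/(2S_{aa}^{1/2})$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For (b), replace $\psi_i$ by $S^{-1/2}\psi_i$. Then $f(\lambda)=2\lambda^\tau Z-\|\lambda\|^2+o_p(1)$ uniformly on bounded sets. The concave function $f$ therefore has, with high probability, an interior maximum, whose value is $\|Z\|^2+o_p(1)$. ∎

Call a symmetric nonnegative matrix $B$ *admissible* if its diagonal is zero, its row sums are at most $C_0$, and its entries are at most $C_0/d$. Then $\|B\|_F^2\le C_0^2m$. Both $(|h_{ij}|)$ and the off-diagonal part of its square are admissible for a suitable $C_0$. Write
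$$
Q(u,L,v)=\sum_iu_i^2\Big(\sum_jL_{ij}v_j\Big)^2 .
$$

**Lemma 3.** *Let $B$ be admissible. Let $(u_i,v_i)$ be i.i.d. square integrable pairs with a fixed law and $Ev_1=0$. Then $Q=Q(u,B,v)$ satisfies $EQ\le C_0^2m\,Eu_1^2\,Ev_1^2$ and $E|Q-EQ|=o(m)$.*

**Proof.** We have $EQ=\|B\|_F^2Eu_1^2Ev_1^2$. Since $Q$ is the squared norm of a vector bilinear in $(u,v)$, this identity and $L^2$ approximation reduce the second claim to bounded variables.

In that case $|(Bv)_i|\le C$ and $E(Bv)_i^2\le C/d$. Replacing the $j$-th pair by an independent copy changes $Q$ by at most
$$
C\Big\{(Bv)_j^2+\sum_iB_{ij}|(Bv)_i|+\sum_iB_{ij}^2\Big\},
$$
whose second moment is at most $C/d$. The Efron–Stein inequality gives $\mathrm{Var}\,Q\le Cm$. ∎

The following lemma gives exponential bounds from four moments. Its decoupling and Gaussian comparison steps are standard (see Rudelson and Vershynin, 2013). The additional point is that the effect of heavy tails can be bounded independently of the numbering.

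**Lemma 4.** *Let $B$ be admissible, and let $L^\nu$ be non-random matrices with $|L_{ij}^\nu|\le B_{ij}$. Let $u_i=u(\epsilon_i)$ and $v_i=v(\epsilon_i)$ have finite fourth moments, with $Ev_1=0$. There is $C$, depending only on $C_0$, such that for every $R\ge1$ the events*
$$
\{Q(u,L^\nu,v)>CR\,\|u_1\|_4^2\,\|v_1\|_4^2\,m\}
$$
*are rare at rate $R$.*

**Proof.** We may assume that both norms equal one. Write $L=L^\nu$. Let $v'$ be an independent copy of $v$, and put $w_j=|v_j-v_j'|$. Let $J$ contain each index independently with probability $1/2$, and let $L^J$ keep the entries of $L$ with $i\in J$ and $j\notin J$. Since $L$ has zero diagonal, Jensen's inequality gives
$$
Q(u,L,v)\le16\,E\{Q(u,L^J,v-v')\mid\epsilon_{(n)}\}. \tag{4}
$$
Given $J$, $(u_i)_{i\in J}$ and $(w_j)_{j\notin J}$, we can write $v_j-v_j'=\xi_jw_j$ for $j\notin J$, with independent fair signs $\xi_j$. Put $K=4C_0$ and
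$$
T_i=\sum_{j\notin J}B_{ij}w_j^2,\qquad U_j=\sum_{i\in J}B_{ij}u_i^2,\qquad
N_{ij}=u_iL^J_{ij}w_j\,1\{T_i\le K,\ U_j\le K\}.
$$
By the Cauchy–Schwarz inequality,
$$
|x^\tau Ny|\le\Big(\sum_{i:T_i\le K}x_i^2T_i\Big)^{1/2}\Big(\sum_{j:U_j\le K}y_j^2U_j\Big)^{1/2},
$$
so $\|N\|\le K$. Let $g$ be a standard normal vector and $\lambda=1/(4K^2)$. Then
$$
E_\xi e^{\lambda\|N\xi\|^2}=E_gE_\xi e^{\sqrt{2\lambda}\,g^\tau N\xi}\le E_ge^{\lambda\|N^\tau g\|^2}
=\det(I-2\lambda NN^\tau)^{-1/2}\le e^{2\lambda\|N\|_F^2}. \tag{5}
$$

The entries removed in forming $N$ contribute a vector whose squared norm is, again by Cauchy–Schwarz, at most
$$
C_0\sum_iu_i^2T_i1\{T_i>K\}+C_0\sum_jw_j^2U_j1\{U_j>K\}.
$$
The full sum $\bar T_i=\sum_jB_{ij}w_j^2$ is at least $T_i$ and has mean at most $K/2$. Hence $C_0T_i1\{T_i>K\}\le(\bar T_i-E\bar T_i)^2$, and the same argument applies to $U_j$. Also $2\|N\|_F^2\le C_0^2d^{-1}\sum_i(u_i^4+w_i^4)$. Define
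$$
\Lambda=Q(u,B,w^2-Ew_1^2)+Q(w,B,u^2-Eu_1^2)+C_0^2d^{-1}\sum_i(u_i^4+w_i^4),
$$
which depends on neither $L$ nor $J$. We have shown that
$$
Q(u,L^J,v-v')-2\Lambda\le2(\|N\xi\|^2-2\|N\|_F^2).
$$
With $\bar\Lambda=E(\Lambda\mid\epsilon_{(n)})$, it follows from (4), (5) and Jensen's inequality that
$$
E\exp\big[\{Q(u,L,v)-32\bar\Lambda\}/(128K^2)\big]\le1 .
$$
Lemma 3 and the law of large numbers in $L^1$ give $E\Lambda\le Cm$ and $E|\Lambda-E\Lambda|=o(m)$. The same holds for $\bar\Lambda$. Take $E_n=\{\bar\Lambda\le(C+1)m\}$ and apply Markov's inequality. ∎

**Lemma 5.** *Suppose that A1 and A2 hold.*

*(a) For each $\delta\in(0,1]$, the events $\{\|\Delta^\nu\|>\delta\}$ are rare at some rate $c_\delta>0$. If $E\epsilon_1^{12}<\infty$, one can take $c_\delta=c\delta^2$.*

*(b) If $I(\hat\nu_n)=O(m)$, then $\max_i\|\psi_i^{\hat\nu_n}\|=o_p(1)$.*

**Proof.** Put $L_{ij}=h_{ij}1\{j\prec_\nu i\}$ and $B=(|h_{ij}|)$, so that $s=s^\nu=L\epsilon_{(n)}$. Then
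$$
\Delta^\nu=\sum_i(\zeta_i\zeta_i^\tau-E\zeta_i\zeta_i^\tau)+\frac2{\sqrt m}\sum_i\epsilon_is_i(\zeta_ie^\tau+e\zeta_i^\tau)+\frac4m\Big(\sum_i\epsilon_i^2s_i^2-\|L\|_F^2\Big)ee^\tau . \tag{6}
$$
The first term does not depend on $\nu$ and is $o_p(1)$ by the law of large numbers.

Suppose first that $E\epsilon_1^{12}<\infty$. Each entry of the second term has the form $(nm)^{-1/2}\sum_ia_if(\epsilon_i)s_i$, with bounded $a_i$ and $f(x)=x^2$ or $x^3-x$. This sum equals $M_1+M_2$, where
$$
M_1=\sum_ia_i\{f(\epsilon_i)-Ef(\epsilon_1)\}s_i,\qquad M_2=Ef(\epsilon_1)\sum_j(L^\tau a)_j\epsilon_j .
$$
Let $L'$ keep the entries $(L^\tau L)_{jl}$ with $l\prec_\nu j$. The bracket in the third term of (6) equals $M_3+M_4+M_5$, where
$$
M_3=\sum_i(\epsilon_i^2-1)s_i^2,\quad M_4=\sum_j(L^\tau L)_{jj}(\epsilon_j^2-1),\quad M_5=2\sum_j\epsilon_j(L'\epsilon_{(n)})_j .
$$
All five sums are martingales in the order $\nu$.

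We bound their quadratic variations, using $u_i=1+|\epsilon_i|^3\in L^4$. We have $s_i^2\le C_0T_i$, where now $T_i=\sum_jB_{ij}\epsilon_j^2$ and $ET_i\le C_0$. Separating the cases $T_i\le2C_0$ and $T_i>2C_0$ gives
$$
s_i^4\le Cs_i^2+C(T_i-ET_i)^2 .
$$
Hence, for $M_1,M_3,M_4$ and $M_5$, the sum of the two quadratic variations is at most
$$
C\Big\{Q(u,L,\epsilon)+Q(u,L',\epsilon)+Q(u,B,\epsilon^2-1)+d^{-1}\sum_iu_i^2\Big\}.
$$
By Lemmas 3 and 4, this is at most $Cm$ outside events rare at rate $1$. For $M_2$ the corresponding sum is at most $C\sum u_i^2$, which is at most $Cn$ with high probability. Apply Lemma 1(a) with $x=c\delta\sqrt{nm}$ for $M_2$, and with $x=c\delta m$ for the others. Since $m\le\sqrt{nm}$, this proves (a) with $c_\delta=c\delta^2$.

Now assume only A1. Given $\eta\in(0,1]$, choose a bounded function $\epsilon_i'$ of $\epsilon_i$ with mean $0$, variance $1$ and $\|\epsilon_1-\epsilon_1'\|_4\le\eta$. Mark quantities formed from the $\epsilon_i'$ by a prime. Then $U^\nu=\sum_i\|\psi_i^\nu-\psi_i'^\nu\|^2$ satisfies
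$$
U^\nu\le C\sum_i\|\zeta_i-\zeta_i'\|^2+Cm^{-1}\{Q(\epsilon-\epsilon',L,\epsilon)+Q(\epsilon',L,\epsilon-\epsilon')\}.
$$
Thus $EU^\nu\le C\eta^2$. By Lemma 4 and the law of large numbers,
$$
\{U^\nu>CR\eta^2\}\ \text{ is rare at rate }R,\qquad R\ge1, \tag{7}
$$
with $C$ independent of $\eta$ and $R$. The Cauchy–Schwarz inequality gives
$$
\|\Gamma_n-\Gamma_n'\|\le C\eta,\qquad \|S^\nu-S'^\nu\|\le2(U^\nu\,\mathrm{tr}\,S'^\nu)^{1/2}+U^\nu .
$$
Take $R=1$ and $\eta$ a small multiple of $\delta$, and apply the case already proved to the bounded variables $\epsilon_i'$. This proves (a).

For (b), take $R=1/\eta$ in (7). By (3), $\limsup_nP(U^{\hat\nu_n}>C\eta)\le C\eta$. For fixed $\eta$, $\max_{i,\nu}\|\psi_i'^\nu\|=O(m^{-1/2})$. Letting $\eta\to0$ finishes the proof. ∎

**Lemma 6.** *Suppose that A1–A4 hold. There are $c_0>0$ and a coordinate $a\ne k+1$ with the following property. For each $r\in(0,1]$ there are non-random lists $\mathcal N_n$, containing the original numbering, such that $|\mathcal N_n|\le e^{r^2m}$ and, with high probability,*
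$$
\min_{\nu\in\mathcal N_n}\Delta^\nu_{a,k+1}\le-c_0r .
$$

**Proof.** Call $\nu$ *good* if $\Delta_{a,k+1}^\nu\le-c_0r$. We construct a fixed law $\mu$ on numberings and a law $\mu_\epsilon$, depending on the innovations, with two properties. First,
$$
\int(d\mu_\epsilon/d\mu)^2\,d\mu\le e^{r^2m/2}. \tag{8}
$$
Second, a numbering drawn from $\mu_\epsilon$ is good with high probability.

These properties suffice. With high probability $\mu_\epsilon(\text{good})\ge1/2$, and then $\mu(\text{good})\ge e^{-r^2m/2}/4$ by Cauchy–Schwarz. So $\lfloor e^{r^2m}\rfloor-1$ independent draws from $\mu$ contain a good numbering with high probability. By Fubini's theorem some non-random list of that length has the same property. We add the original numbering to it.

*Case A4(i).* By (6), $\Delta^\nu_{a,k+1}=2(nm)^{-1/2}F^\nu+o_p(1)$, where $F^\nu=\sum_ib_{ia}\epsilon_i^2s_i^\nu$ and the remainder does not depend on $\nu$. Put
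$$
\eta_j=\sum_ih_{ij}b_{ia},\qquad \gamma_j=rd^{-1/2}\mathrm{sgn}(\eta_j\epsilon_j).
$$
Sort the units by keys $t_j\in[0,1]$ that are independent given the innovations. The keys are uniform under $\mu$ and have densities $1+\gamma_j(2t-1)$ under $\mu_\epsilon$. The left side of (8) is at most $\prod_j(1+\gamma_j^2/3)\le e^{r^2m/3}$.

Under $\mu_\epsilon$, direct integration gives $P(t_j<t_i\mid\epsilon_{(n)})=1/2+(\gamma_i-\gamma_j)/6$. Therefore
$$
EF^\nu=-\frac16\sum_j\eta_jE(\epsilon_j\gamma_j)=-\frac{rE|\epsilon_1|}{6\sqrt d}\sum_j|\eta_j|\le-cr\sqrt{nm}.
$$
The pairs $(\epsilon_j,t_j)$ are independent, so terms of $F^\nu$ with disjoint index pairs are independent. Hence
$$
\mathrm{Var}\,F^\nu\le C\sum_i\Big(\sum_j|h_{ij}|\Big)^2\le Cn=o(nm),
$$
and Chebyshev's inequality gives the second property.

*Case A4(ii).* Here $m=n$. Take $a=k+2$ and $F^\nu=\sum_i(\epsilon_i^3-\epsilon_i)s_i^\nu$, so that again $\Delta^\nu_{a,k+1}=2F^\nu/n+o_p(1)$.

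Entries with $|h_{ij}|<c'$ contribute at most $c'C_0n$ to $\sum h_{ij}^2$. For small $c'$, a positive multiple of $n$ pairs therefore have $|h_{ij}|\ge c'$. Each unit lies in at most $C_0/c'$ of these pairs. A greedy choice gives at least $cn$ disjoint pairs $(i_l,j_l)$ of this kind.

Fix a numbering in which the two members of each pair are consecutive, and vary only the order within pairs. Put $\xi_l=1$ if $j_l$ precedes $i_l$, and $\xi_l=-1$ otherwise. Then
$$
F^\nu=\bar F+\frac12\sum_l\xi_lV_l,\qquad V_l=h_{i_lj_l}\epsilon_{i_l}\epsilon_{j_l}(\epsilon_{i_l}^2-\epsilon_{j_l}^2).
$$
Here $\bar F$ is the average of $F^\nu$ over the two numberings with all $\xi_l$ equal, so $\bar F=o_p(n)$ by Lemma 5(a). A4(ii) gives $E|V_l|\ge c$.

Let the $\xi_l$ be independent given the innovations, with mean $0$ under $\mu$ and mean $-r\,\mathrm{sgn}V_l$ under $\mu_\epsilon$. The left side of (8) is at most $(1+r^2)^{n/2}\le e^{r^2n/2}$. Under $\mu_\epsilon$ the variables $\xi_lV_l$ are independent and uniformly integrable, with means $-rE|V_l|$. The law of large numbers gives the second property. ∎

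We can now prove the theorems.

**Proof of Theorem 1.** Apply Lemma 5 to the original numbering, and note that $E\max_i\|\psi_i\|^2\le\mathrm{tr}\,\Gamma_n\le C$. Lemma 1(c) and the Cramér–Wold device give
$$
\Gamma_n^{-1/2}Z\stackrel d\to N(0,I_{k+2}). \tag{9}
$$
Thus $\ell_*=Z^\tau\Gamma_n^{-1}Z\stackrel d\to\chi^2_{k+2}$.

Suppose that $I(\hat\nu_n)=O(m)$ and $\delta\le c_1/2$. By Lemmas 2(b) and 5(b),
$$
|\ell_n^{\hat\nu_n}-\ell_*|\le2c_1^{-1}\delta\,\ell_*+o_p(1)\quad\text{on }\{\|\Delta^{\hat\nu_n}\|\le\delta\}. \tag{10}
$$
If $I(\hat\nu_n)=o(m)$, then $\|\Delta^{\hat\nu_n}\|=o_p(1)$ by Lemma 5(a) and (3). So $\ell_n^{\hat\nu_n}=\ell_*+o_p(1)$. The same holds for $\ell_n$, and (a) follows.

For (b), (10) yields
$$
\limsup_n|p_n(\hat\nu)-\alpha|\le C\delta+\limsup_nP(\|\Delta^{\hat\nu_n}\|>\delta).
$$
On $\mathcal L(\kappa)$, the last term vanishes by (2) when $\delta$ is a large multiple of $\kappa^{1/2}$. On $\mathcal I(\kappa)$, it is at most $C\kappa/\delta^2$ by (3), and we take $\delta=\kappa^{1/3}$. If these choices exceed $c_1/2$, the claim holds after enlarging $C$. ∎

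**Proof of Theorem 2.** Take the lists of Lemma 6. We first arrange that, with high probability,
$$
\max_{\nu\in\mathcal N_n}\|\Delta^\nu\|\le Kr\le c_1/2. \tag{11}
$$
For (a), fix $r$ with $r^2<\min(1,\kappa,c_{c_1/2})$, where $c_\delta$ is the rate in Lemma 5(a), and put $K=c_1/(2r)$. For (b), take $K\ge1$ to be a large constant and let $r\le r_0=c_1/(2K)$. In both cases (11) follows from Lemma 5(a) and (2). The constants below depend on $K$ but not otherwise on $r$.

Let $q_0=e_a+(c_0/K)e$. The entry $\Delta^\nu_{aa}$ does not depend on $\nu$ and is $o_p(1)$. So, with high probability, every good $\nu\in\mathcal N_n$ satisfies
$$
q_0^\tau\Delta^\nu q_0\le\Delta^\nu_{aa}-\frac{2c_0^2r}K+\frac{c_0^2r}K\le-\frac{c_0^2r}{2K}.
$$
In view of (11), there is an open circular cone $\mathcal C$ around $q_0$ on which $q^\tau\Delta^\nu q\le-cr\|q\|^2$.

Put $q=\Gamma_n^{-1}Z$. If $q\in\mathcal C$, then for a constant $\gamma\in(0,1]$,
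$$
Z^\tau(S^\nu)^{-1}Z\ge2q^\tau Z-q^\tau S^\nu q=\ell_*-q^\tau\Delta^\nu q\ge(1+2\gamma r)\ell_* . \tag{12}
$$
Define
$$
\mathcal E_n=\{q\in\mathcal C,\ \ z_\alpha/(1+\gamma r)<\ell_*\le z_\alpha\}.
$$
A standard normal vector has a uniform direction that is independent of its length. The eigenvalues of $\Gamma_n$ are bounded away from $0$ and $\infty$. Hence (9), applied along subsequences on which $\Gamma_n$ converges, gives
$$
cr\le\liminf_nP(\mathcal E_n)\le\limsup_nP(\mathcal E_n)\le Cr .
$$

On $\mathcal E_n$, let $\hat\nu_n$ be the first good member of $\mathcal N_n$, if there is one. In all other cases keep the original numbering. By (11), (12) and Lemmas 2(b) and 5(b), we have $P(\mathcal E_n,\ \ell_n^{\hat\nu_n}\le z_\alpha)\to0$. Since $\ell_n=\ell_*+o_p(1)$,
$$
p_n(\hat\nu)=\alpha-P(\mathcal E_n)+o(1),\qquad\text{so}\qquad \limsup_np_n(\hat\nu)\le\alpha-cr .
$$
Clearly $\hat\nu\in\mathcal L(r^2)$. This proves (a), and the first claim of (b) follows with $r=\min(r_0,\kappa^{1/2})$.

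The list is consulted only on $\mathcal E_n$. The entropy of $\hat\nu_n$ is therefore at most
$$
\log2+P(\mathcal E_n)\,r^2m\le Cr^3m
$$
for large $n$. Keep the original numbering for the remaining $n$, and take $r=\min\{r_0,(\kappa/C)^{1/3}\}$. This proves the second claim of (b). ∎

**Proof of Theorem 3.** We set aside a small fraction of the units as controls. They are arranged so that their contribution to $s_i$ oscillates along the file. Every other unit is then inserted at a place where $s_i$ is close to a prescribed value.

Fix $v\ge0$; the constants may depend on $v$. Let $\xi_i$ be independent fair signs, and put
$$
\phi_i=\frac{v\xi_i}{2\sqrt d},\qquad T=\lceil d^{2/9}\rceil,\qquad \gamma=\frac{E|\epsilon_1|}{2\pi T(T+1)} .
$$
Give the units independent levels $l_i$, uniform on $\{0,1,\dots,T\}$. The signs and levels are independent of each other and of the innovations. The units of level $0$ are the controls. We sort by the following keys $t_i$, breaking ties by index.

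- A control $j$ independently draws $t_j\in[0,T]$ from the density $\{1+\mathrm{sgn}(\epsilon_j)\cos2\pi t\}/T$.
- For $l_i\ge1$, put $f_i=\sum_{j:\,1\le l_j<l_i}h_{ij}\epsilon_j$. Let $t_i\in[l_i-3/4,\,l_i-1/4]$ solve $\gamma R_i\sin2\pi t_i=\phi_i-f_i$. If there is no solution, put $t_i=l_i-1/2$.

Call the resulting numbering $\nu(v)$. Write $s_i=s_i^{(0)}+s_i^{(1)}$ for the contributions of the controls and of the other units.

For a control $j$, we have $E(\epsilon_j1\{t_j<t\})=(T+1)\gamma\sin2\pi t$. Given the levels, $(\epsilon_i,t_i)$ is independent of the pairs $(\epsilon_j,t_j)$ of the controls $j\ne i$. Given the levels and $(\epsilon_i,t_i)$, the sum $s_i^{(0)}$ therefore has mean
$$
(T+1)\gamma\sin(2\pi t_i)\sum_jh_{ij}1\{l_j=0\}
$$
and variance at most $\sum_jh_{ij}^21\{l_j=0\}$. The sum $\sum_jh_{ij}1\{l_j=0\}$ has mean $R_i/(T+1)$ and variance at most $C/(Td)$. Hence, for every $i$,
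$$
E\,\epsilon_i^2\big(s_i^{(0)}-\gamma R_i\sin2\pi t_i\big)^2\le C/(Td). \tag{13}
$$

On $\{l_i\ge1\}$, $s_i^{(1)}-f_i$ is a sum over the earlier units of level $l_i$. The order within that level is determined by the levels, the signs and the innovations of levels $1,\dots,l_i-1$. Conditioning on these gives
$$
E\,\epsilon_i^2\big(s_i^{(1)}-f_i\big)^21\{l_i\ge1\}\le C/(Td). \tag{14}
$$
The quantity $\gamma R_i\sin2\pi t_i+f_i-\phi_i$ vanishes unless $|f_i-\phi_i|>\gamma|R_i|$, in which case it equals $f_i-\phi_i$. Given the levels, it is independent of $\epsilon_i$, and the fourth moment of $f_i-\phi_i$ is at most $C/d^2$. So
$$
E\,\epsilon_i^2(\gamma R_i\sin2\pi t_i+f_i-\phi_i)^21\{l_i\ge1\}\le C\gamma^{-2}d^{-2}\le CT^4/d^2. \tag{15}
$$

On $\{l_i=0\}$, condition on the levels, the signs and $(\epsilon_i,t_i)$. The contributions of successive levels to $s_i^{(1)}$ are then martingale differences, so $s_i^{(1)}$ has conditional second moment at most $C/d$. Together with (13), this gives
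$$
E\,\epsilon_i^2(s_i-\phi_i)^21\{l_i=0\}\le C/(Td)+C\gamma^2/T\le C/(Td)+CT^{-5}. \tag{16}
$$

By (13)–(16) and the choice of $T$, $E\epsilon_i^2(s_i-\phi_i)^2\le Cd^{-10/9}$. Since $|\tilde g_{ii}|\le C/d$, we conclude that
$$
E\sum_i\big(\psi_{i,k+1}^{\nu(v)}-v\xi_i\epsilon_i/\sqrt n\big)^2\le Cd^{-1/9}. \tag{17}
$$

For (b), take $v=0$. By (17) and Markov's inequality, $S^{\nu(0)}_{k+1,k+1}\le d^{-2/27}$ except with probability $Cd^{-1/27}$. On that event, Lemma 2(a) shows that $\ell_n^{\nu(0)}\le z_\alpha$ forces $|Z_{k+1}|\le(z_\alpha+1/2)d^{-1/27}$. By (9) and A3, this has limiting probability at most $Cd^{-1/27}$.

For (a), Lemmas 2(b) and 5 and (9) give $\ell_n^\circ\stackrel d\to\chi^2_{k+1}$. Let $v>0$. The independent signs make $n^{-1/2}\sum_i\xi_i\epsilon_i\zeta_i=o_p(1)$, because its conditional second moment is at most $n^{-1}\max_i\epsilon_i^2\sum_i\|\zeta_i\|^2$. So (17) gives
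$$
\max_i\|\psi_i^{\nu(v)}\|=o_p(1),\qquad S^{\nu(v)}_{k+1,k+1}=v^2+o_p(1),\qquad S^{\nu(v)}_{a,k+1}=o_p(1)\quad(a\ne k+1).
$$
By Lemma 2(b),
$$
\ell_n^{\nu(v)}=\ell_n^\circ+Z_{k+1}^2/v^2+o_p(1).
$$
Fix $\delta,\eta>0$, and use the finitely many $v$ with $v^{-2}=j\eta\delta$, $1\le j\le\lceil M/(\eta^2\delta)\rceil$. When $\eta\le Z_{k+1}^2\le1/\eta$, the numbers $Z_{k+1}^2/v^2$ come within $\delta$ of every point of $[0,M]$. By (9), the limiting probability of this event tends to one as $\eta\to0$. Since $\delta$ is arbitrary, (a) follows. ∎

**Proof of Theorem 4.** Write $r=r_n$ and $s_i=s_i^{\hat\nu_n}$, and let $\varphi$ be the standard normal density. Given $(\epsilon_i,t_i)$, the sum $s_i$ is an average of $d$ independent variables $\epsilon_j1\{t_j<t_i\}$, each with mean $-r\varphi(t_i)$. We use
$$
E(\epsilon_i^2\mid t_i)=1-r^2+r^2t_i^2,\qquad \int\varphi^2=\frac1{2\sqrt\pi},\qquad \int\varphi^3=\frac1{2\pi\sqrt3}.
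$$
These give
$$
E\epsilon_i^2s_i=-\frac{r(1-r^2/2)}{2\sqrt\pi}=-\frac{a_n}{\sqrt{2d}},\qquad
E\epsilon_i^2s_i^2=\frac1{2d}+\frac{d-1}d\cdot\frac{r^2(1-2r^2/3)}{2\pi\sqrt3}=\frac{v_n}{2d}.
$$
By symmetry, $E(\epsilon_i^3-\epsilon_i)s_i=0$.

Put $\eta=r+d^{-1/2}$, so that $v_n$ is of exact order $d\eta^2$. The Marcinkiewicz–Zygmund inequality gives $\|s_i\|_p\le C_p\eta$ for each $p$. Replacing one pair $(\epsilon_j,t_j)$ by an independent copy changes $s_i$ by at most $(|\epsilon_j|+|\epsilon_j'|)/d$ at each of the $d$ neighbours $i$ of $j$. It therefore changes $\sum\epsilon_i^2s_i^2$ by $O(\eta)$ in $L^2$, and it changes $\sum\epsilon_i^2s_i$ and $\sum(\epsilon_i^3-\epsilon_i)s_i$ by $O(1)$ in $L^2$. By the Efron–Stein inequality, these three sums, divided by $n\eta^2$, $n\eta$ and $n\eta$ respectively, have variances $O(1/m)$.

Now divide the three coordinates of $\psi_i$ by $1$, $\sqrt{2v_n}$ and $\sqrt2$. The sum of the resulting vectors is $(Z_{1n},Z_{2n}/\sqrt{v_n},Z_{3n})^\tau$, where $(Z_{1n},Z_{2n},Z_{3n})^\tau=\Gamma_n^{-1/2}Z$. The expected sum of the fourth powers of their norms is $O(1/n)$, so their maximum norm is $o_p(1)$. Their matrix $S$ equals
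$$
\begin{pmatrix}1&-a_n/\sqrt{v_n}&0\\ -a_n/\sqrt{v_n}&1&0\\ 0&0&1\end{pmatrix}+o_p(1).
$$
Since $(1-r^2/2)^2\le1-2r^2/3$, we have $a_n^2/v_n\le\sqrt3/2$. Lemma 2(b) and (9) give the expansion.

If $r^2d\to0$, then $a_n\to0$ and $v_n\to1$, and the limit is $\chi^2_3$. Otherwise, along a subsequence, the limit is a quadratic form in $N(0,I_3)$ whose first diagonal coefficient, $\lim(1-a_n^2/v_n)^{-1}$, exceeds one. That form has an eigenvalue greater than one, so its tail is heavier than that of $\chi^2_3$. ∎
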